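\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ps}{\mathsf P}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Rb}{\overline{\mathcal R}}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Nn}{\mathcal N}
\newcommand{\betab}{\boldsymbol\beta}
\newcommand{\bh}{\widehat{\boldsymbol\beta}}
\newcommand{\etab}{\boldsymbol\eta}
\newcommand{\rb}{\boldsymbol\rho}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Db}{\mathbf D}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Mb}{\mathbf M}
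\newcommand{\Vb}{\mathbf V}
\newcommand{\hb}{\mathbf h}
\newcommand{\qb}{\mathbf q}
\newcommand{\ub}{\mathbf u}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ts}{t_\star}
\newcommand{\ks}{\kappa_\star}
\newcommand{\vs}{\varsigma}
\newcommand{\Dh}{\widehat\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{c_{\rm ML}}
\newcommand{\cS}{c_{\rm SVM}}
\newcommand{\Esep}{\mathcal E_{\rm sep}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}

\title{Binary Linear Classification at the Interpolation Threshold:\\ a Logarithmic Cusp and Non-Gaussian Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier with $p$ Gaussian features is trained on $n$ samples by gradient descent on the logistic loss. For logistic and Gaussian-mixture data, Deng, Kammoun and Thrampoulidis found the limit of its test error when $p/n\to\kappa$, for every $\kappa$ except the separability threshold $\ks$. We resolve the threshold. The test error converges uniformly across it, and its limit there is $\ks$ itself. The limiting curve rises to this value with infinite slope, the gap being of exact order $(\ks-\kappa)\log\frac1{\ks-\kappa}$. An explicit criterion decides whether a second descent follows. In the window $p=\ks n+O(\sqrt n)$ the test error fluctuates on the scale $\log n/\sqrt n$, and its limit law is a one-sided Gaussian with an atom at zero. At every other $\kappa$ the fluctuations are Gaussian on the scale $1/\sqrt n$. We also find the critical laws of the separability event, of the norm of the maximum-likelihood estimate and of the maximum margin.
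\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Gradient descent (GD) on the logistic loss returns the maximum-likelihood (ML) classifier if the training data are not linearly separable, and the hard-margin support-vector machine (SVM) if they are. Deng, Kammoun and Thrampoulidis \cite{DKT} built a solvable model of double descent on this fact. They showed that, as $p/n\to\kappa$, the data become separable at a threshold $\ks$. They then computed the limiting test error from one system of equations for $\kappa<\ks$ and from another for $\kappa>\ks$.

The value left out is the one at which the double-descent peak is seen. The norms of both estimators diverge there, and the peak was found by solving the equations numerically on either side. This leaves basic questions open. Does the test error converge when $p/n\to\ks$? Is there always a peak, and what is its shape? How does a finite sample behave when it may or may not be separable?

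\paragraph{Contributions.}
We answer these questions for both data models of \cite{DKT} and for every signal strength.
\begin{itemize}
\item Theorem~\ref{thm:cusp} expands the test error along every sequence with $p/n\to\ks$. The limit is $\ks$. It is approached like $\Delta\log(1/\Delta)$ at distance $\Delta$ below the threshold, and with finite slope from above.
\item Theorem~\ref{thm:window} gives the limit law in the critical window, which has width $\sqrt n$. The law is not Gaussian, and its scale exceeds $1/\sqrt n$ by a factor $\log n$. For comparison, Proposition~\ref{prop:clt} gives an ordinary central limit theorem at all other $\kappa$.
\item Corollary~\ref{cor:dd} shows that the whole risk curve converges uniformly, and gives the exact rate of signal growth above which a second descent begins at $\ks$. Linear feature selection always produces a peak. Polynomial feature selection need not.
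\end{itemize}

The convex Gaussian min-max theorem (CGMT) \cite{TOH} used in \cite{DKT} compares optimal values, and its usual application does not locate the optimizer accurately enough for our purpose. We use an identity between the law of the classifier and a conditioned law of the auxiliary problem, proved in Appendix~\ref{app:exact}. The core of the paper is the singular analysis of that problem in Appendices~\ref{app:ml} and~\ref{app:main}.

\subsection{Related works}
For the logistic model, the separability threshold and the asymptotics of the ML estimate are due to Cand\`es and Sur \cite{CS,SC}; see \cite{KB} for solvability of the equations. The first-order theory now covers the SVM with correlated features \cite{MRSY} and with non-Gaussian features \cite{MRSS}, as well as regularized classifiers \cite{MKLZ}. For unregularized classifiers these results give the test error at a fixed positive distance from the threshold. Our results are restricted to isotropic Gaussian features, and they improve on this theory by removing the distance and by giving limit laws. Finite-sample bounds on the ML estimate appear in \cite{CLM}, and a central limit theorem for regularized M-estimators in \cite{Lou}. The peak has been studied numerically and by the replica method \cite{KT,GLKMZ,Kim}. We know of no earlier derivation of the logarithmic singularity of the test error or of its critical law.

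The window of the separability event has closer precedents. For labels independent of the features it follows from Cover's formula \cite{Cov}. Goldstein, Nourdin and Peccati \cite{GNP} proved that conic phase transitions have a Gaussian profile, by removing a chi-square fluctuation from the conic Steiner formula \cite{MT}. We borrow this deconvolution idea in Appendix~\ref{app:main}, and \eqref{eq:sep} is close to their theorem. The identity in Appendix~\ref{app:tool} is a Kac--Rice computation. This formula was applied to empirical risks, at exponential accuracy, in \cite{MBB,AMS}. Exact formulas of a similar kind for random conic programs appear in \cite{AB}.

\section{Learning model}

\subsection{Data generation and feature selection}
We use the setting of \cite{DKT}. Let $\etab_0\in\R^d$ have norm $r$, and let $f(u)=(1+e^{-u})^{-1}$.

\smallskip\noindent\textbf{Logistic model.} Here $\xb\sim\Nn(0,\Ib_d)$, and $y\in\{\pm1\}$ satisfies $\Pro(y=1\mid\xb)=f(\xb^T\etab_0)$.

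\smallskip\noindent\textbf{Gaussian mixture (GM) model.} Here $y\in\{\pm1\}$ has any law, and $\xb\mid y\sim\Nn(y\etab_0,\Ib_d)$.

\smallskip
The learner sees $n$ independent labels $y_i$ and the first $p$ coordinates $\mathbf w_i$ of each $\xb_i$. The first $p$ coordinates of $\etab_0$ form a vector $\betab_0$ of norm $s\in(0,r]$.

If $\mathbf v$ is a unit vector with $\mathbf v^T\etab_0=a$, the law of $y\,\xb^T\mathbf v$ depends only on $(r,a)$. We write $V_{r,a}$ for a variable with this law, and $V=V_{r,s}$. Let $\varphi$ and $\Phi$ be the density and distribution function of $Z\sim\Nn(0,1)$. The density of $V_{r,a}$ is
\begin{equation}\label{eq:dens}
2\varphi(v)\,\E f\big(av+\sqrt{r^2-a^2}\,Z\big)\quad\text{(logistic)},\qquad \varphi(v-a)\quad\text{(GM)}.
\end{equation}
Rotate $\betab_0$ to the first axis. The matrix with rows $y_i\mathbf w_i^T$ then becomes $\Ab=[\Vb,\Gb]$. The entries of $\Vb\in\R^n$ are independent copies of $V$, and $\Gb$ is an independent standard Gaussian $n\times(p-1)$ matrix.

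\subsection{Classification rule}
Let $\ell(u)=\log(1+e^{-u})$ and $q(u)=-\ell'(u)=(1+e^u)^{-1}$. Let $\Esep$ be the event that $\Ab\betab\ge\one$ for some $\betab$. With a small step size, GD converges in direction \cite{Sou,JT} to
\[
\bh=\begin{cases}\arg\min\{\|\betab\|:\Ab\betab\ge\one\}&\text{on }\Esep\quad\text{(SVM type)},\\[2pt]
\arg\min\sum_i\ell((\Ab\betab)_i)&\text{otherwise}\quad\text{(ML type)}.\end{cases}
\]
Write $\bh=\hat\alpha\,(\hat t,\mathbf v)$ with $\hat\alpha>0$ and $\|\mathbf v\|=1$. With $H\sim\Nn(0,1)$ independent of $V$, put
\[
X_t=H+tV,\qquad R(t)=\Pro(X_t<0),\qquad \vs=\vs(t)=\sqrt{1+t^2}.
\]
The test error is $\Rc(\bh)=R(\hat t)$. The cosine similarity with $\etab_0$ is $s\hat t/(r\vs(\hat t))$. We prove our results for $\hat t$, so they carry over to the cosine similarity.

\section{Sharp asymptotics}

\subsection{Asymptotic setting}\label{sec:setting}
Throughout, $n\to\infty$ and $p/n\to\kappa\in(0,\infty)$. The pair $(r,s)$ may depend on $n$, and it converges to a limit with $0<s\le r<\infty$. Deterministic quantities are evaluated at the current $(r,s)$, except in limit laws. We write $x_\pm=\max\{\pm x,0\}$ and $\Lambda(x)=x\log(1/x)$, with $\Lambda(0)=0$. Convergence in law is denoted by $\Rightarrow$. The law of $(V,H)$ is $\Ps$, and $\Ps F$ is the integral of $F$.

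The threshold at signal strengths $(r,s)$ is
\[
g=\min_{t\in\R}\E(X_t)_-^2 .
\]
Let $\ts$ be the minimizer, $X_\star=X_{\ts}$ and $\vs_\star=\vs(\ts)$. We write the two systems of \cite{DKT} in a common form.
\begin{itemize}
\item An \emph{ML parameter} is $\theta=(t,\alpha,\tau)\in\R\times(0,\infty)^2$. Let $\rho(x)\in(0,\tau)$ solve $\rho=\tau q(\alpha(x+\rho))$.
\item An \emph{SVM parameter} is $\theta=(t,\delta)\in\R\times(0,\infty)$. Let $\rho(x)=(\delta-x)_+$, $\alpha=1/\delta$ and $\bar v=t\delta/\vs^2$.
\end{itemize}
In both cases put $z(x)=x+\rho(x)$ and $b(x)=-\rho'(x)\in[0,1]$. These functions are evaluated at $x=X_t$ unless stated otherwise. Set
\[
F_\theta=(V\rho,\ z\rho,\ \rho^2)\quad\text{(ML)},\qquad F_\theta=((V-\bar v)\rho,\ \rho^2)\quad\text{(SVM)}.
\]
For a probability measure $\Ps'$ on $\R^2$, a \emph{root of $\Ps'$ at level $\kappa$} is a parameter with $\Ps'F_\theta=(0,\dots,0,\kappa)$.

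The only result of \cite{DKT} that our proofs use is the solvability statement in their Propositions 3.2 and 3.3: \emph{$\Ps$ has a unique ML root at each level $\kappa<g$, and a unique SVM root at each level $\kappa>g$.} Their $(\mu,\alpha,\lambda)$ is $(\alpha t,\alpha,\alpha\tau)$, and the two forms of the ML system agree because $\Ps[H\rho]=-\Ps b$. Their $(\rho^\star,q^\star)$ is $(t/\vs,\vs/\delta)$. We denote this root by $\bar\theta$ and its first coordinate by $\bar t$, and we put
\[
\Rb(\kappa)=R(\bar t\,)\quad(\kappa\ne g),\qquad \Rb(g)=g .
\]
The main result of \cite{DKT} is that $\Rc(\bh)\to\Rb(\kappa)$ almost surely when $\kappa\ne g$.

\subsection{Regimes of learning: the risk at the phase transition}
Define
\begin{gather*}
m_1=\E(X_\star)_-,\qquad m_2=\E[V;X_\star<0],\qquad m_3=\E[V^2;X_\star<0],\\
\cM=\frac1{m_3}\Big(\frac{m_2}{m_1}+\frac{\ts}{\vs_\star^2}\Big),\qquad
\cS=\frac1{2m_3}\Big(\frac{m_2}{m_1}-\frac{\ts}{\vs_\star^2}\Big),\qquad K=-R'(\ts).
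\end{gather*}
Lemma~\ref{lem:basic} shows that $\cM>0$ and $K>0$.

\begin{thm}[Logarithmic cusp]\label{thm:cusp}
Let $\kappa_n$ be any sequence with $\Delta:=g-\kappa_n\to0$. Then
\begin{equation}\label{eq:cusp}
\Rb(\kappa_n)=g-\big(K\cM+o(1)\big)\,\Lambda(\Delta_+)-\big(K\cS+o(1)\big)\,\Delta_- .
\end{equation}
If $\kappa_n=p/n$, then for every $A>0$ and all large $n$, with probability at least $1-n^{-A}$, the test error $\Rc(\bh)$ has the same expansion up to an additional error $O(n^{-1/2}\log^{3/2}n)$.
\end{thm}

The logarithm comes from the boundedness of $\ell'$, which caps the weight $\rho$ of each sample at $\tau$. Near the threshold the rare samples with $X_t<-\tau$ saturate the cap. We show that they determine both $\Delta$ and $\bar t-\ts$, and that the ratio of the two is of order $\tau^2\asymp\log(1/\Delta)$.

\subsection{High-dimensional fluctuations}
Let $\omega>0$ be given by
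\[
\omega^2=g(1-g)+\ts^2\,\E\big[V^2(X_\star)_-^2\big].
\]

\begin{thm}[Critical window]\label{thm:window}
Suppose that $(p-ng)/\sqrt n\to x\in\R$, and let $W=\omega Z-x$. Then
\begin{gather}
\Pro(\Esep)\to\Phi(x/\omega),\label{eq:sep}\\
\frac{\sqrt n}{\log n}\big(\Rc(\bh)-g\big)\ \Rightarrow\ -\frac{K\cM}{2}\,W_+ .\label{eq:crit}
\end{gather}
Jointly with \eqref{eq:crit},
\begin{equation}\label{eq:norms}
\frac{\sqrt n\,\log\log n}{\log n}\cdot\frac{1_{\Esep^c}}{\|\bh\|}\Rightarrow\frac{W_+}{m_1\vs_\star},\qquad
\sqrt n\cdot\frac{1_{\Esep}}{\|\bh\|}\Rightarrow\frac{W_-}{2m_1\vs_\star}.
\end{equation}
\end{thm}

The atom in \eqref{eq:crit} comes from the separable samples. At the same $n$ and $p$, a non-separable sample gives a better classifier, by an amount of order $\log n/\sqrt n$. As $s\to0$ we have $g\to1/2$ and $\omega\to1/2$, in agreement with Cover's binomial formula \cite{Cov}.

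The next result shows that the factor $\log n$ occurs only at the threshold. For $\kappa\ne g$ let $J=\partial_\theta\Ps F_\theta|_{\bar\theta}$, and let $\psi$ be the first coordinate of $-J^{-1}F_{\bar\theta}$.

\begin{propo}[Away from the threshold]\label{prop:clt}
Suppose that $g-p/n$ has a nonzero limit. Then $J$ is invertible. For every $A>0$ and all large $n$, we have $\Rc(\bh)-\Rb(p/n)=O(\sqrt{\log n/n})$ with probability at least $1-n^{-A}$. Moreover, with $\rho$ and $b$ taken at $\bar\theta$,
\[
\sqrt n\big(\Rc(\bh)-\Rb(p/n)\big)\Rightarrow\Nn(0,\sigma^2),\qquad
\sigma^2=R'(\bar t\,)^2\Big(\Var\psi-\frac{\Cov(\psi,H\rho+b)^2}{2\kappa}\Big)>0 .
\]
\end{propo}

The two theorems are proved in Appendix~\ref{app:main}, and the proposition in Appendix~\ref{app:clt}.

\section{Discussion on double descent}
We now let the signal grow with the model size, as in \cite{DKT}. Fix $r$, $\zeta\ge1$ and a nondecreasing $C^1$ profile $s:(0,\zeta]\to(0,r]$. Assume that $\|\betab_0\|=s(p/n)+o(1)$ uniformly in $p$. In this section $\Rb(\kappa)$ is evaluated at $s(\kappa)$. Let $\ks$ be the unique solution of $\kappa=g(s(\kappa))$. With all quantities taken at $\ks$, define
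\[
\lambda=\frac{d\log s^2}{d\log\kappa},\qquad a_\star=\frac{s\,\ts}{\vs_\star},\qquad
\chi=-\frac{d}{da}\log\E(V_{r,a})_-\Big|_{a_\star},\qquad
\lambda_\star=1-\frac{\chi s^2}{a_\star(2+\chi a_\star)} .
\]
The number $\lambda$ measures how fast new features bring signal. The number $\lambda_\star$ depends only on $r$ and $s(\ks)$.

\begin{cor}[Criterion for a second descent]\label{cor:dd}
\begin{enumerate}
\item[(a)] The curve $\Rb$ is continuous and $\Rb(\ks)=\ks$. For each compact $I\subset(0,\zeta]$, almost surely,
\[\max_{p:\ p/n\in I}|\Rc(\bh)-\Rb(p/n)|\to0.\]
\item[(b)] As $\kappa\uparrow\ks$, we have $\ks-\Rb(\kappa)\sim K\cM(1+\lambda\ts^2)\,\Lambda(\ks-\kappa)$.
\item[(c)] The right derivative of $\Rb$ at $\ks$ is finite and has the sign of $\lambda_\star-\lambda$. Hence $\ks$ is a strict local maximum if $\lambda>\lambda_\star$, and it is not a local maximum if $\lambda<\lambda_\star$.
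\item[(d)] In both models $\lambda_\star<1$. In the GM model, with $h=\varphi(a_\star)/\Phi(-a_\star)$,
\[
\lambda_\star=1-\frac1{(h-a_\star)(2h-a_\star)}>0 .
\]
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:dd}. By (b), no smooth profile removes the ascent to the threshold. The descent after it does depend on the profile. The linear profile $s^2=r^2\kappa/\zeta$ of \cite{DKT} has $\lambda=1$, so it gives a peak in both models for all $r$ and $\zeta$. For their polynomial profile $s^2=r^2(1-(1+\kappa)^{-\gamma})$, we have $\lambda\to0$ and $s(\ks)\to r$ as $\gamma\to\infty$. In the GM model with large $\gamma$ there is therefore no peak at the threshold.

\section{Future work}
Theorem~\ref{thm:window} concerns one model size at a time. We expect that, across the window, the rescaled risk curve of a single data set converges to a hinge located at the first separating model size. We have not proved this joint statement. Correlated and non-Gaussian features also remain open. The cusp is produced by a far tail of $X_t$, so first-order universality does not by itself extend the critical law to other feature distributions.

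\appendix

\section{Main analysis tool}\label{app:tool}
Let $n\ge3$. Let $\Omega$ be the event that the entries of $\Vb$ are nonzero and not all of one sign. Its complement has exponentially small probability.

Fix $\xi>0$. Under an auxiliary probability $\Q$, draw $(V_i,H_i)_{i\le n}$ independently from $\Ps$, and let $\Ps_n$ be their empirical measure. An \emph{empirical root} is a root of $\Ps_n$ at level $\xi/n$. Its equations are the optimality conditions of the auxiliary problem of \cite{DKT}, with the squared norm of their second Gaussian vector frozen at $\xi$. For such a root, let $\rb,\zb\in\R^n$ list the values of $\rho,z$ on the sample, and put
\[
\ub=\alpha\zb,\qquad \hb=\zb-t\Vb=\Hb+\rb .
\]

\begin{lem}\label{lem:unique}
On $\Omega$ there is almost surely at most one empirical root, counting both types.
\end{lem}

We next define a random integer $N$. If $\Omega$ fails or there is no root, $N=0$. Otherwise, given the sample, $N$ is the following sum of independent variables.

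\smallskip\noindent\textbf{ML root.} Let $\Bb=[\Vb,\hb]$, $\Db=\diag\ell''(\ub)$ and $\widetilde\Db=\Db-\Db\Bb(\Bb^T\Db\Bb)^{-1}\Bb^T\Db$. Let $\Mb$ be the compression of $\alpha\tau\widetilde\Db$ to $\rb^\perp$, with eigenvalues $M_i\ge0$. Then
\[
N=2+\sum_i{\rm Bernoulli}\Big(\frac{M_i}{1+M_i}\Big).
\]
\textbf{SVM root.} Let $S=\{i:\rho_i>0\}$, $\nu=\delta\,\one^T\rb/\vs^2$ and $w^2=\vs^2\sum_{i\in S}(V_i-\bar v)^2$. Then
\[
N=|S|+{\rm Poisson}(\nu)+{\rm Bernoulli}\Big(\frac{\nu}{\nu+w^2}\Big).
\]
In this notation the root equations say that $\|\rb\|^2=\xi$ and
\begin{equation}\label{eq:kkt}
(\Vb^T\rb,\ \hb^T\rb)=(0,0)\quad\text{(ML)},\qquad (\Vb^T\rb,\ \hb^T\rb)=(t\nu,\nu)\quad\text{(SVM)}.
\end{equation}

\begin{lem}\label{lem:exact}
Let $f_p$ be the $\chi^2_p$ density. For Lebesgue-almost every $\xi$ and every $p\ge2$,
\[\Q(N=p)=f_p(\xi)\,\Pro(\Omega).\]
Moreover, the law of $({\rm type},t,\alpha,\ub)$ under $\Q^p:=\Q(\cdot\mid N=p)$ is the law of $({\rm type},\hat t,\hat\alpha,\Ab\bh)$ given $\Omega$.
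\end{lem}

We always apply the lemma with some such $\xi\in[p,p+1]$. Stirling's formula gives, uniformly for $p'-\xi=O(\sqrt n)$,
\begin{equation}\label{eq:stirling}
\Q(N=p')\sim(4\pi\xi)^{-1/2}\exp\big(-(p'-\xi)^2/(4\xi)\big).
\end{equation}
In particular, $\Q^p\le C\sqrt n\,\Q$. The event $\Gc_n$ of Lemma~\ref{lem:dev} can therefore be chosen so that, for any given $A$ and all large $n$,
\begin{equation}\label{eq:good}
\Q(\Gc_n^c)+\Q^p(\Gc_n^c)+\Pro(\Omega^c)\le n^{-A}.
\end{equation}

\section{Proofs for Appendix~\ref{app:tool}}\label{app:exact}
Fix $\Vb$ in $\Omega$.

\subsection{Proof of Lemma~\ref{lem:unique}}
Take two roots and mark the second by primes. We have $\ub'=\alpha'(t'\Vb+\Hb+\rb')$ and $\rb^T\rb'\le\xi=\|\rb\|^2$. Hence
\begin{equation}\label{eq:two}
\rb^T\ub'\le\alpha'(t'\,\Vb^T\rb+\hb^T\rb).
\end{equation}

Suppose the first root has ML type. Then $\rb>0$ and $\rb^T\ub'\le0=\rb^T\ub$. An SVM root has $\ub'\ge\one$, so the second root has ML type too. Using the inequality in both directions gives $(q(\ub)-q(\ub'))^T(\ub-\ub')\ge0$. Since $q$ is strictly decreasing, $\ub=\ub'$. Now $\xi$ determines $\tau$ and $\rb$. The relation $\Hb+\rb=\ub/\alpha-t\Vb$ then determines $(t,\alpha)$, unless $\ub=\mu_0\Vb$ for some $\mu_0$. In that case $\mu_0$ is the unique solution of $\Vb^Tq(\mu_0\Vb)=0$, and $\Hb$ lies in the span of $\Vb$ and $q(\mu_0\Vb)$. This is a null event. Off this event we also get that $\Bb$ has rank two.

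Suppose both roots have SVM type. Then $\rb^T\ub'\ge\one^T\rb=\nu\alpha\vs^2$. So \eqref{eq:two} gives $\|\alpha(t,1)\|^2\le\langle\alpha(t,1),\alpha'(t',1)\rangle$. Adding the symmetric inequality shows that the roots coincide.\qed

\subsection{Proof of Lemma~\ref{lem:exact}}
\noindent\textbf{Conventions.} For a smooth submersion $F$, let $\delta_0(F)$ be surface measure on $\{F=0\}$ divided by the Jacobian of $F$. It is unchanged if $F$ is multiplied by a matrix function of determinant $\pm1$. We use the coarea formula in the following form. If $(F,\Gamma)$ is a local diffeomorphism near $\{F=0\}$ and $\Gamma$ is injective on that set, then $\Gamma$ maps $|\det\partial(F,\Gamma)|\,\delta_0(F)$ to Lebesgue measure on its image.

Let $\varphi_n$ be the standard Gaussian density on $\R^n$. Attach to the data an independent variable $\xi\sim\chi_p^2$. We show that, given $\Vb$, the joint law of $({\rm type},\hat t,\hat\alpha,\Ab\bh,\xi)$ is the image of the measure
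\begin{equation}\label{eq:target}
\Q(N=p\mid\Vb,\Hb)\,\varphi_n(\Hb)\,d\Hb\,d\xi
\end{equation}
under the map sending $(\Hb,\xi)$ to $({\rm type},t,\alpha,\ub,\xi)$. The lemma follows by integrating over $\Vb$ and disintegrating in $\xi$.

In both cases below there is a dual vector $\qb\ne0$. We write $\xi=\tau^2\|\qb\|^2$ and $\rb=\tau\qb$. The duplication formula for the Gamma function gives
\begin{equation}\label{eq:const}
\frac{|\mathbb S^{p-2}|\,(p-2)!}{(2\pi\|\qb\|^2)^{(p-2)/2}}\;f_p(\xi)\,d\xi=2\tau^{p-1}\|\qb\|^2e^{-\|\rb\|^2/2}\,d\tau .
\end{equation}
We use polar coordinates $\betab=(\mu,\alpha\mathbf v)$ with $\mu=\alpha t$, and rotate $\mathbf v$ to the first axis. Then $\Ab=[\Vb,\hb,\Gb']$ with $\hb$ and $\Gb'$ standard Gaussian, and integration over $\mathbf v$ contributes $|\mathbb S^{p-2}|\alpha^{p-2}$. Integrating $\delta_0(\Gb'^T\qb)$ contributes $(2\pi\|\qb\|^2)^{-(p-2)/2}$, and it makes the $p-2$ columns of $\Gb'$ standard Gaussian in $\qb^\perp$.

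\medskip\noindent\textbf{Non-separable data.} Almost surely any $p$ or fewer rows of $\Ab$ are linearly independent. So any nonzero $\betab$ with $\Ab\betab\ge0$ can be perturbed to a strict separator. It follows that the data are non-separable exactly when $\Ab^Tq(\Ab\betab)=0$ has a solution. In that case $\Ab$ has rank $p$ and the solution is unique. It has $\alpha>0$ almost surely, since $\alpha=0$ forces $\Gb^Tq(\mu_0\Vb)=0$.

Put $\ub=\Ab\betab$ and $\qb=q(\ub)$. By the coarea formula, the law of $(\Gb,\bh)$ on this event is
\[\delta_0(\Ab^T\qb)\det(\Ab^T\Db\Ab)\,d\betab\,\Pro(d\Gb).\]
We have $\det(\Ab^T\Db\Ab)=\det(\Bb^T\Db\Bb)\det(\Gb'^T\widetilde\Db\Gb')$. By Cauchy--Binet, the last determinant has mean $(p-2)!\,(\alpha\tau)^{2-p}E_{p-2}(\Mb)$, where $E_j$ is the $j$th elementary symmetric function of the eigenvalues. Put $\Hb=\hb-\tau\qb$. Where $\Bb^T\qb=0$ we have $\varphi_n(\hb)e^{-\|\rb\|^2/2}=\varphi_n(\Hb)$. By \eqref{eq:const}, the law of $(\mu,\alpha,\hb,\tau)$ is therefore
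\begin{equation}\label{eq:mllaw}
2\tau\|\qb\|^2\det(\Bb^T\Db\Bb)\,E_{p-2}(\Mb)\,\varphi_n(\Hb)\,\delta_0(\Bb^T\qb)\,d\mu\,d\alpha\,d\hb\,d\tau .
\end{equation}

We compute the Jacobian of $(\Bb^T\qb,\Hb,\xi)$. With $d\ub=\Bb\,(d\mu,d\alpha)^T+\alpha\,d\hb$, the three differentials are
\[
-\Bb^T\Db\,d\ub+(0,\qb^Td\hb)^T,\qquad d\hb+\tau\Db\,d\ub-\qb\,d\tau,\qquad 2\tau\|\qb\|^2d\tau-2\tau^2\qb^T\Db\,d\ub .
\]
Adding $2\tau\qb^T$ times the second to the third turns the third into $2\tau\qb^Td\hb$. We use this to reduce the first to $-\Bb^T\Db\,d\ub$. Eliminating $(d\mu,d\alpha)$ gives a factor $\det(\Bb^T\Db\Bb)$ and replaces $\Db\,d\ub$ by $\alpha\widetilde\Db\,d\hb$. The remaining factor is
\[
\det\begin{pmatrix}\Ib+\alpha\tau\widetilde\Db&-\qb\\2\tau\qb^T&0\end{pmatrix}=2\tau\|\qb\|^2\det(\Ib+\Mb).
\]
By Lemma~\ref{lem:unique}, the points with $\Bb^T\qb=0$ and $\Bb$ of rank two correspond one-to-one, up to a null set, to the pairs $(\Hb,\xi)$ with an ML root. So \eqref{eq:mllaw} becomes $E_{p-2}(\Mb)\det(\Ib+\Mb)^{-1}\varphi_n(\Hb)\,d\Hb\,d\xi$. This is \eqref{eq:target} on those pairs.

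\medskip\noindent\textbf{Separable data.} Here $\alpha>0$ because $\Vb$ has both signs. For $\yb\in\R^n$ put $\ub=\one+\yb_+$ and $\qb=\yb_-$. The optimality conditions of the SVM are
\[\Ab\betab-\ub=0,\qquad\betab-\Ab^T\qb=0.\]
By Carath\'eodory's theorem, $\bh$ is a positive combination of linearly independent active rows $\Ab_S$. Thus $\bh=\Ab_S^T(\Ab_S\Ab_S^T)^{-1}\one$. For each fixed $S$ this vector is independent of the other rows, so almost surely no other row is active. Hence the solution $(\betab,\yb)$ is unique, $\yb$ has no zero entry, and $S=\{i:y_i<0\}$. The Jacobian of the conditions in $(\betab,\yb)$ has absolute value $\det(\Ab_S\Ab_S^T)$.

Let $j=|S|$, and choose an orthonormal basis of $\R^S$ that starts with $\qb/\|\qb\|$. In this basis the first row of $\Ab_S$ is $\betab^T/\|\qb\|$. Project the other $j-1$ rows onto $\betab^\perp$. The resulting matrix has $p-2$ standard Gaussian columns and one further column, $(\Vb-t\hb)_S/\vs$. This column is orthogonal to $\qb$. Its squared norm is $w^2$, because $h_i=\delta-tV_i$ on $S$, with $\delta=1/\alpha$. Cauchy--Binet now gives
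\[
\E\det(\Ab_S\Ab_S^T)=\frac{\alpha^2\vs^2}{\|\qb\|^2}\,(p-2)!\;\Pi,\qquad \Pi=\frac1{(p-1-j)!}+\frac{w^2}{(p-j)!},
\]
where the reciprocal of a negative factorial is zero.

Solving $\mu\Vb+\alpha\hb=\ub$ for $\hb$ contributes $\alpha^{-n}\varphi_n(\hb)$. Put $\Hb=\hb-\tau\qb$ and $\nu=\alpha\tau$. Where $\hb^T\qb=\alpha$ we have $\varphi_n(\hb)e^{-\|\rb\|^2/2}=\varphi_n(\Hb)e^{-\nu}$. By \eqref{eq:const}, the law of $(\mu,\alpha,\yb,\tau)$ is
\[
2\vs^2\alpha^{p-n}\tau^{p-1}\,\Pi\,e^{-\nu}\varphi_n(\Hb)\,\delta_0(\mu-\Vb^T\qb,\ \alpha-\hb^T\qb)\,d\mu\,d\alpha\,d\yb\,d\tau .
\]
Change variables to $(t,\delta,\nu,\Hb)$. Then $\rb=(\delta\one-\Hb-t\Vb)_+$, $d\yb=\alpha^{n-j}\tau^{-j}d\Hb$ and $d\mu\,d\alpha\,d\tau=\alpha^2dt\,d\delta\,d\nu$. Multiply both constraints by $\tau$, which contributes $\tau^2$, and add $t$ times the first to the second. The law becomes
\[
2(\one^T\rb)\,\nu^{p-j}e^{-\nu}\,\Pi\,\varphi_n(\Hb)\,\delta_0(t\nu-\Vb^T\rb,\ \vs^2\nu-\delta\,\one^T\rb)\,dt\,d\delta\,d\nu\,d\Hb .
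\]
Together with $\xi=\|\rb\|^2$, these constraints are the SVM root equations. On their zero set, the Jacobian of the two constraints and $\xi$ in $(t,\delta,\nu)$ is
\begin{equation}\label{eq:svmjac}
\left|\det\begin{pmatrix}\nu+\sum_SV_i^2&-\sum_SV_i&t\\2t\nu+\delta\sum_SV_i&-\one^T\rb-\delta j&\vs^2\\-2\bar v\,\one^T\rb&2\,\one^T\rb&0\end{pmatrix}\right|=2(\one^T\rb)(\nu+w^2).
\end{equation}
Here we used $\bar v\,\one^T\rb=t\nu$ and $t\delta=\bar v\vs^2$. By the uniqueness proof, a root with support $S$ is determined by $(\Hb_S,\xi)$. So ties $H_i+tV_i=\delta$ occur only on a null set. Dividing by \eqref{eq:svmjac} gives the density
\[
\Big[\frac{\nu}{\nu+w^2}\cdot\frac{e^{-\nu}\nu^{p-1-j}}{(p-1-j)!}+\frac{w^2}{\nu+w^2}\cdot\frac{e^{-\nu}\nu^{p-j}}{(p-j)!}\Big]\varphi_n(\Hb).
\]
This is \eqref{eq:target} on the pairs $(\Hb,\xi)$ with an SVM root.\qed

\section{Hard-margin SVM near the threshold}\label{app:svm}
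This appendix and the next are deterministic. They cover two cases at once.
\begin{itemize}
\item \emph{Empirical case.} The $\Ps_n$ are the empirical measures of an arbitrary sequence of samples in $\Gc_n$. We put $\gamma_n=\sqrt{\log n/n}$ and $\vartheta_n=n^{-0.9}$.
\item \emph{Population case.} We put $\Ps_n=\Ps$ and $\gamma_n=\vartheta_n=0$.
\end{itemize}
Since the sequence of samples is arbitrary, all estimates are uniform on $\Gc_n$. Let $g_n=\min_t\Ps_n(X_t)_-^2$, with minimizer $t_n$. By Lemma~\ref{lem:dev}(iv), $t_n-\ts=O(\gamma_n)$. Also, whenever $t\to\ts$,
\begin{equation}\label{eq:local}
\Ps_n[V(X_t)_-]=-(m_3+o(1))(t-t_n),\qquad \Ps_n(X_t)_-^2=g_n+O(|t-t_n|^2).
\end{equation}
For a root of $\Ps_n$ at level $\kappa'$ we put $\Dh=g_n-\kappa'$.

\begin{lem}\label{lem:svm}
An SVM root has $\Dh\le0$. If $\Dh\to0$, then
\[
\delta=\frac{1+o(1)}{2m_1}|\Dh|,\qquad t-t_n=(\cS+o(1))|\Dh| .
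\]
\end{lem}
\begin{proof}
We have $\kappa'\ge\Ps_n(X_t)_-^2+2\delta\,\Ps_n(X_t)_-\ge g_n$. If $\Dh\to0$, then convexity and Lemma~\ref{lem:dev}(ii) give $t\to\ts$, and the same inequality gives $\delta\to0$. Since $\rho=(X_t)_-+\int_0^\delta1\{X_t<y\}\,dy$, Lemma~\ref{lem:dev}(ii) and \eqref{eq:local} yield
\begin{align*}
0=\Ps_n[(V-\bar v)\rho]&=-(m_3+o(1))(t-t_n)+\big(m_2-\ts m_1/\vs_\star^2+o(1)\big)\delta,\\
|\Dh|=\Ps_n\rho^2-g_n&=(2m_1+o(1))\delta+O(|t-t_n|^2).
\end{align*}
The first line gives $t-t_n=O(\delta)$. Both claims follow.
\end{proof}

\section{Logistic regression near the threshold}\label{app:ml}
Put $T(t,\tau)=\E(X_t+\tau)_-^2$.

\begin{lem}\label{lem:ml}
An ML root has $\Dh\ge0$. If $\Dh\to0$, then $t\to\ts$ and $\tau\to\infty$. With $T=T(t,\tau)$ and $\delta:=\alpha^{-1}\log\tau$,
\begin{equation}\label{eq:mlexp}
\begin{gathered}
\Dh=(1+o(1))T+O(\vartheta_n),\qquad \delta=\frac{1+o(1)}{m_1}\Lambda(T)+O(\vartheta_n),\\
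t-t_n=(\cM+o(1))\Lambda(T)+O(\vartheta_n).
\end{gathered}
\end{equation}
Moreover, $\sup_x|\rho(x)-\min\{x_-,\tau\}|\le\delta+\Lambda(\delta)$ for large $n$.
\end{lem}

\begin{proof}
Write $\eps=1/\alpha$. The equation for $\rho$ reads $z=\eps\log\frac{\tau-\rho}{\rho}$.

\smallskip\noindent\textbf{Step 1: localization.} Since $X_{t_n}=z-\rho+(t_n-t)V$, the root equations give $\Ps_n[\rho X_{t_n}]=-\kappa'$. Hence $\Ps_n[\rho\,(X_{t_n})_-]\ge\kappa'$, and
\[
\Ps_n\big(\rho-(X_{t_n})_-\big)^2\le\kappa'+g_n-2\kappa'=\Dh .
\]
So $\Dh\ge0$. If $\Dh\to0$, then $\Ps_n(\rho-(X_\star)_-)^2\to0$. Every fixed open triangle in the $(V,H)$-plane has $\Ps_n$-mass bounded away from zero, by Lemma~\ref{lem:dev}(i). We draw three conclusions.

First, $\tau\to\infty$, because $\rho<\tau$ and $(X_\star)_-$ is unbounded.

Second, $t\to\ts$. Otherwise $(t,1)/\vs$ tends along a subsequence to a unit vector $\mathbf v\ne\mathbf v_\star:=(\ts,1)/\vs_\star$. Take a triangle in $\{X_\star<0\}$ and translate it far in the direction $\mathbf v-\mathbf v_\star$. All values of $X_t$ on the translate then exceed those on the original, so $\rho$ is smaller there. But $(X_\star)_-$ is larger there by at least one. This contradicts the convergence in $L^2(\Ps_n)$.

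Third, it follows that $\Ps_n(z-(X_\star)_+)^2\to0$. So a triangle in $\{-2<X_\star<-1\}$ contains points with $\rho\le3$ and $z=o(1)$. At these points $z\ge\eps\log\frac{\tau-3}3$, and therefore $\delta\to0$.

Put $\eta=\eps\log(\tau/\eps)$. For large $n$ we have $\eps\le\delta\le\eta\le\delta+\Lambda(\delta)$. In particular $\eps=o(\delta)$, $\eta^2=O(\delta^{3/2})$ and $\eta^3=o(\delta^2)$.

\smallskip\noindent\textbf{Step 2: comparison with clipping.} Define
\[
\rho^c(x)=\min\{x_-,\tau\},\qquad z^c(x)=x+\rho^c(x)=x_+-(x+\tau)_-,\qquad e=\rho-\rho^c=z-z^c .
\]
The reflection $x\mapsto-\tau-x$ sends $\rho$ to $\tau-\rho$ and changes the signs of $z$, $z^c$ and $e$. For $x\ge-\tau/2$ we have $z\ge0$ and $e=\min\{z,\rho\}$. If $z>\eta$, the bound $\rho\le\tau\exp(-z/\eps)$ gives $\rho\le\eps$ and $z\rho\le\eps\eta$. Therefore, for all $x$,
\begin{equation}\label{eq:clip}
|e|\le\eta,\qquad 0\le ez\le\eta^2,\qquad 0\le z^2-(z^c)^2\le2\eta^2 .
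\end{equation}
This proves the last claim of the lemma. The function $e$ vanishes at $\pm\infty$ and is monotone on each of the three intervals cut out by $-\tau$ and $0$. So its total variation is at most $4\eta$.

We claim that
\begin{equation}\label{eq:L2}
\Ps\big(e/\delta-1\{X_t<0\}\big)^2\to0 .
\end{equation}
The density of $X_t$ is bounded and has Gaussian tails. For $x>0$ we have $e\le\eps+\eta1\{x\le\eta\}$, and the reflected bound holds for $x<-\tau$. These two regions contribute $O((\eps^2+\eta^3)/\delta^2)+O(\Pro(X_t<-\tau))=o(1)$. For $-\tau<x<0$ we have $e=z$, and $\rho$ lies between $-x$ and $\tau/2$. Hence
\[
\frac{|e|}{\delta}=\frac1{\log\tau}\Big|\log\frac{\tau-\rho}{\rho}\Big|\le\frac{|\log(\tau+x)|+|\log(-x)|}{\log\tau}.
\]
The right side has bounded fourth moment on this region. Since $|\rho+x|\le\eta$ there, $e/\delta\to1$ uniformly on compact subsets of $(-\infty,0)$. This proves \eqref{eq:L2}.

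By Lemma~\ref{lem:dev}(ii), replacing $\Ps$ by $\Ps_n$ changes the means of $Ve$ and $\rho^ce$ by $O(\eta\gamma_n)$. This is $O(\eta^2+\gamma_n^2)=o(\delta)+O(\vartheta_n)$. With \eqref{eq:L2} we obtain
\begin{equation}\label{eq:emeans}
\Ps_n[Ve]=(m_2+o(1))\delta+O(\vartheta_n),\qquad \Ps_n[\rho^ce]=(m_1+o(1))\delta+O(\vartheta_n).
\end{equation}

\smallskip\noindent\textbf{Step 3: the three equations.} Lemmas~\ref{lem:tail} and~\ref{lem:dev}(iii) give, up to errors $O(\vartheta_n)$,
\begin{gather*}
\tau\,\Ps_n(X_t+\tau)_-=(1+o(1))\Lambda(T),\qquad \Ps_n[V(X_t+\tau)_-]=-\big(\ts/\vs_\star^2+o(1)\big)\Lambda(T),\\
\Ps_n(X_t+\tau)_-^2=(1+o(1))T .
\end{gather*}
We have $z\rho=-\tau(x+\tau)_-+\rho^ce+ez$. So $\Ps_n[z\rho]=0$, with \eqref{eq:clip} and \eqref{eq:emeans}, gives the formula for $\delta$.

Next, $\rho=x_--(x+\tau)_-+e$. So $\Ps_n[V\rho]=0$ and \eqref{eq:local} give
\[
(m_3+o(1))(t-t_n)=\big(\ts/\vs_\star^2+o(1)\big)\Lambda(T)+(m_2+o(1))\delta+O(\vartheta_n).
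\]
This is the formula for $t-t_n$.

Finally, $x=z-\rho$ implies $x_-^2-\rho^2+2z\rho=z^2-x_+^2$. By \eqref{eq:clip}, the right side is $(x+\tau)_-^2+O(\eta^2)$. Averaging and using \eqref{eq:local},
\[
\Dh=\Ps_n(X_t+\tau)_-^2+O(\eta^2+|t-t_n|^2).
\]
By the two formulas already proved, the error is $O(\Lambda(T)^{3/2}+\vartheta_n)=o(T)+O(\vartheta_n)$.
\end{proof}

\section{Proofs of the main theorems}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:cusp}}
Near zero, $\Lambda$ is increasing and concave, so $|\Lambda(u)-\Lambda(v)|\le\Lambda(|u-v|)$. Also $\Lambda((1+o(1))u)=(1+o(1))\Lambda(u)$ and $\Lambda(\vartheta_n)=O(\gamma_n)$. Lemmas~\ref{lem:svm} and~\ref{lem:ml} therefore give, for roots of either type with $\Dh\to0$,
\begin{equation}\label{eq:master}
t-\ts=(\cM+o(1))\Lambda(\Dh_+)+(\cS+o(1))\Dh_-+O(\gamma_n).
\end{equation}
By Lemma~\ref{lem:basic}, $R(t)=g-(K+o(1))(t-\ts)$. In the population case $\Dh=\Delta$, which proves \eqref{eq:cusp}. In the empirical case $\Dh=g_n-\xi/n=\Delta+O(\gamma_n)$ on $\Gc_n$. Replacing $\Dh$ by $\Delta$ in \eqref{eq:master} costs $O(\Lambda(\gamma_n))=O(n^{-1/2}\log^{3/2}n)$. Lemma~\ref{lem:exact} and \eqref{eq:good} transfer the estimate to $\hat t$.\qed

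\subsection{Proof of Theorem~\ref{thm:window}}
Now $\Dh=O(\gamma_n)$ on $\Gc_n$. The main task is to show that
\begin{equation}\label{eq:gap}
\sqrt n\,\Dh\Rightarrow W\quad\text{under }\Q^p .
\end{equation}
Without conditioning the variance is larger. Indeed, Lemma~\ref{lem:dev}(iv), Lemma~\ref{lem:basic} and the central limit theorem give
\begin{equation}\label{eq:gapQ}
\sqrt n\,\Dh\Rightarrow\Nn(-x,\ \omega^2+2g)\quad\text{under }\Q .
\end{equation}
We recover $\Dh$ from statistics that are monotone in $p$, and then deconvolve.

\smallskip\noindent\textbf{Step 1: the training loss determines $\tau$.} Let $\Ent$ be the binary entropy function. It satisfies $\ell(u)+uq(u)=\Ent(q(u))$. An ML root has $\Ps_n[z\rho]=0$, so its training loss is
\[
L:=\frac1n\sum_i\ell(u_i)=\Ps_n\Ent(\rho/\tau).
\]
Put $Y=(X_\star)_-$ and $\bar L(\tau)=\E\Ent(\min\{Y/\tau,1\})$. On $\Gc_n$, Lemma~\ref{lem:ml} gives $|\rho-\min\{Y,\tau\}|\le n^{-0.4}(1+|V|)$ for large $n$. The function $\Ent$ is H\"older of order $1/2$ and has bounded variation. With Lemma~\ref{lem:dev}(ii), this gives
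\begin{equation}\label{eq:loss}
L=\bar L(\tau)+O(n^{-0.2}).
\end{equation}
For all large $\tau$,
\begin{equation}\label{eq:slope}
\bar L'(\tau)=-\tau^{-2}\,\E\Big[Y\log\frac{\tau-Y}{Y};\,0<Y<\tau\Big]=-\frac{m_1\log\tau+O(1)}{\tau^2}\le-\tau^{-2}.
\end{equation}

\smallskip\noindent\textbf{Step 2: monotone proxies.} Fix $y\in\R$. For $y>0$, let $\tau_n$ solve $T(\ts,\tau_n)=y/\sqrt n$. By Lemma~\ref{lem:tail}, $\tau_n\asymp\sqrt{\log n}$. Call a classifier or a root \emph{$y$-subcritical} in the following cases.
\begin{itemize}
\item If $y>0$: it has ML type and its training loss exceeds $\bar L(\tau_n)$.
\item If $y\le0$: it has ML type, or it has SVM type and its margin $1/(\alpha\vs)$ is less than $|y|/(2m_1\vs_\star\sqrt n)$.
\end{itemize}
We claim that, uniformly over roots on $\Gc_n$,
\begin{equation}\label{eq:proxy}
\sqrt n\,\Dh\ge y-o(1)\ \text{ if the root is $y$-subcritical},\qquad \sqrt n\,\Dh\le y+o(1)\ \text{ otherwise}.
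\end{equation}
For $y\le0$ this follows from Lemma~\ref{lem:svm} and the fact that ML roots have $\Dh\ge0$. Let $y>0$. SVM roots have $\Dh\le0$, so consider an ML root. By \eqref{eq:loss} and \eqref{eq:slope}, it has $\tau\le\tau_n+n^{-0.1}$ if it is $y$-subcritical, and $\tau\ge\tau_n-n^{-0.1}$ otherwise. Since $|t-\ts|\le n^{-0.4}$, Lemma~\ref{lem:tail} gives $T(t,\tau_n\pm n^{-0.1})\sim y/\sqrt n$. The function $T$ decreases in $\tau$, so \eqref{eq:proxy} follows from \eqref{eq:mlexp}.

\smallskip\noindent\textbf{Step 3: deconvolution.} Keep $\Vb$ and append independent Gaussian columns one at a time. This couples the problems of all sizes $p'\ge2$ at the same $(r,s)$. A new column cannot raise the infimum of the loss or lower the maximum margin. So there is a random index $P_y$ such that the classifier of size $p'$ is $y$-subcritical exactly when $p'<P_y$. Lemma~\ref{lem:exact}, summed over $p'$ at our fixed $\xi$, gives
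\begin{equation}\label{eq:steiner}
\Q(\Omega,\ \text{there is a $y$-subcritical root})=\sum_{p'\ge2}\Q(N=p')\,\Pro(P_y>p'\mid\Omega).
\end{equation}
By \eqref{eq:stirling}, $(N-ng)/\sqrt n\Rightarrow\Nn(x,2g)$ under $\Q$. In particular, a root exists with $\Q$-probability tending to one. Put $U_n=(P_y-ng)/\sqrt n$, and let $Z$ be an independent standard normal variable. By \eqref{eq:gapQ}, \eqref{eq:proxy} and \eqref{eq:steiner},
\[
\Pro\big(U_n-\sqrt{2g}\,Z>x\big)\to\Pro\big(\sqrt{\omega^2+2g}\,Z-y>x\big).
\]
The variable $U_n$ does not depend on $x$, and the argument applies to every $x\in\R$. Hence $U_n-\sqrt{2g}\,Z\Rightarrow\Nn(-y,\omega^2+2g)$. Dividing characteristic functions gives $U_n\Rightarrow\Nn(-y,\omega^2)$. Therefore
\[
\Q^p(\text{the root is $y$-subcritical})=\Pro(P_y>p\mid\Omega)\to\Pro(W>y).
\]
The case $y=0$ is \eqref{eq:sep}. Combining all $y$ with \eqref{eq:proxy} and \eqref{eq:good} proves \eqref{eq:gap}.

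\smallskip\noindent\textbf{Step 4: conclusion.} We have
\[
\frac{\sqrt n}{\log n}\Lambda(\Dh_+)=\frac12\sqrt n\,\Dh_++\frac{\Lambda(\sqrt n\,\Dh_+)}{\log n},\qquad \frac{\sqrt n}{\log n}\gamma_n\to0 .
\]
So \eqref{eq:master} and \eqref{eq:gap} give $\frac{\sqrt n}{\log n}(t-\ts)\Rightarrow\cM W_+/2$ under $\Q^p$. By Lemma~\ref{lem:exact}, this proves \eqref{eq:crit}.

Since $W$ has no atom, it suffices to check \eqref{eq:norms} when $\sqrt n|\Dh|$ is bounded away from $0$ and $\infty$. The norm of the classifier is $\alpha\vs$. For an SVM root, Lemma~\ref{lem:svm} gives $1/(\alpha\vs)\sim|\Dh|/(2m_1\vs_\star)$. For an ML root, Lemmas~\ref{lem:ml} and~\ref{lem:tail} give $T\sim\Dh$, $\delta\sim\Dh\log n/(2m_1)$ and $\log\tau\sim\frac12\log\log n$. Hence
\[
\frac1{\alpha\vs}=\frac{\delta}{\vs\log\tau}\sim\frac{\Dh\,\log n}{m_1\vs_\star\log\log n}.
\]
All three statistics are asymptotically functions of $\sqrt n\,\Dh$, so they converge jointly.\qed

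\section{Proof of Proposition~\ref{prop:clt}}\label{app:clt}
\noindent\textbf{The Jacobian.} For the SVM, the computation \eqref{eq:svmjac} holds with sums replaced by expectations. Eliminating $\nu$ shows that $\det J\ne0$.

For ML, take a null vector of $J$. Write $c=d\tau/\tau$ and $U=V\,dt+z\,d\alpha/\alpha$. Differentiating the equation for $\rho$ gives $d\rho=c(1-b)\rho-bU$. The three null equations reduce to $\Ps[V\,d\rho]=\Ps[z\,d\rho]=\Ps[\rho\,d\rho]=0$. Since $\Ps[\rho U]=0$,
\[
0=\Ps[(c\rho-U)\,d\rho]=c^2\,\Ps[(1-b)\rho^2]+\Ps[bU^2].
\]
As $0<b<1$, we get $c=0$ and $U=0$. The functions $V$ and $z$ are linearly independent, so the vector is zero.

By the implicit function theorem, $\bar\theta$ and $J$ are thus continuous in $(\kappa,r,s)$ away from the threshold. Below, $\bar\theta$ is the root at level $p/n$.

\smallskip\noindent\textbf{Linearization.} On $\Gc_n$, Lemma~\ref{lem:dev}(ii) gives $(\Ps_n-\Ps)F_\theta=O(\gamma_n)$ uniformly near $\bar\theta$. For ML we use that $\rho$ is bounded and monotone, and that $z\rho=(H+tV)\rho+\rho^2$. Apply Brouwer's theorem to
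\[\theta\mapsto\theta-J^{-1}\big(\Ps_nF_\theta-(0,\dots,0,\xi/n)\big).\]
It gives an empirical root within $O(\gamma_n)$ of $\bar\theta$. By Lemma~\ref{lem:unique} this is the only root. With Lemma~\ref{lem:exact} and \eqref{eq:good}, this proves the concentration claim.

Let $G_\theta$ be $F_\theta$, $H\rho+b$ or $b^2$. Then $\sqrt n(\Ps_n-\Ps)(G_\theta-G_{\bar\theta})\to0$ in $\Q$-probability, uniformly over $\|\theta-\bar\theta\|\le C\gamma_n$. For the indicator $b$ of the SVM this follows from Lemma~\ref{lem:dev}(i). The other functions are Lipschitz in $\theta$, with a constant that is polynomially bounded in $(V,H)$. For them the bracketing maximal inequality \cite[Example 19.7 and Corollary 19.35]{vdV} bounds the expected supremum by $O(\gamma_n)$.

Gaussian integration by parts gives $\Ps[H\rho+b]=0$ for every $\theta$. So, up to terms that vanish in $\Q$-probability,
\[
\sqrt n(t-\bar t\,)=\sqrt n(\Ps_n-\Ps)\psi,\qquad S_n:=\sqrt n\,\Ps_n[H\rho+b]\big|_{\theta}=\sqrt n\,\Ps_n[H\rho+b]\big|_{\bar\theta}.
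\]
The pair converges to a centered Gaussian vector $(\Psi,S)$. Put $v=\kappa-\Ps b^2$. Integration by parts also gives $\Var S=\Ps\rho^2+\Ps b^2=2\kappa-v$.

\smallskip\noindent\textbf{Conditioning.} For ML, the matrix $\Mb$, extended by zero, differs from $\alpha\tau\Db=\diag(b_i/(1-b_i))$ by a matrix of rank at most four. By interlacing, the conditional mean and variance of $N$ are $\sum b_i+O(1)$ and $\sum b_i(1-b_i)+O(1)$. For the SVM they are $\sum b_i+\nu+O(1)$ and $\nu+O(1)$. Now use \eqref{eq:kkt} and $\hb^T\rb=\Hb^T\rb+\xi$. In both cases the mean is $p+\sqrt n\,S_n+O(1)$, and the variance divided by $n$ tends to $v$ in probability. Moreover $v>0$, since $v=\Ps[b(1-b)]$ for ML and $v=\delta\,\Ps\rho/\vs^2$ for the SVM.

A sum of independent Bernoulli variables with mean $m$ and variance $\sigma_N^2$ has point probabilities $\sigma_N^{-1}\varphi((j-m)/\sigma_N)+O(\sigma_N^{-2})$, uniformly in $j$ \cite{Pit}. A Poisson summand is allowed, by taking limits. With \eqref{eq:stirling}, the density of the sample under $\Q^p$ relative to $\Q$ is
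\[
\frac{\Q(N=p\mid\Vb,\Hb)}{\Q(N=p)}=\sqrt{2\kappa/v}\;\exp\big(-S_n^2/(2v)\big)+o_{\Q}(1).
\]
Its limit in law has mean one, because $\Var S+v=2\kappa$. So these densities are uniformly integrable. Under $\Q^p$ the pair therefore converges to the law of $(\Psi,S)$ tilted by $\exp(-S^2/(2v))$. The first coordinate of the tilted law is centered Gaussian with variance $\Var\Psi-\Cov(\Psi,S)^2/(2\kappa)$.

By Cauchy--Schwarz, this variance is at least $v\Var\psi/(2\kappa)$. It is positive because $1$ and the coordinates of $F_{\bar\theta}$ are linearly independent functions. The delta method finishes the proof.\qed

\section{Proof of Corollary~\ref{cor:dd}}\label{app:dd}
Put $a=st/\vs\in(-s,s)$. By the definition of $V_{r,a}$, the variable $X_t/\vs$ has the law of $V_{r,a}$. Let $\Fc(a,y)=\E(y-V_{r,a})_+^2$. By \eqref{eq:dens}, $\Fc$ is smooth for $|a|<r$. We have
\[g(s)=\min_{|a|<s}\frac{\Fc(a,0)}{1-a^2/s^2}.\]
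The minimizer is unique and nondegenerate, because $m_3>0$. So $g$ is $C^1$ in $s$, and
\begin{equation}\label{eq:gs}
g'(s)=-2g\,\ts^2/s,\qquad \Fc_{aa}(a_\star,0)+2g/s^2>0 .
\end{equation}
Thus $\kappa-g(s(\kappa))$ is strictly increasing. Since $0<g(r)\le g<1/2$, it has a unique zero $\ks$. Its derivative there is $1+\lambda\ts^2$.

\smallskip\noindent(a) Joint continuity of $\Rb$ in $(\kappa,s)$ follows from \eqref{eq:cusp} at the threshold and from Appendix~\ref{app:clt} elsewhere. Fix $\epsilon>0$. For all large $n$ and all $p$ with $p/n\in I$,
\[\Pro\big(|\Rc(\bh)-\Rb(p/n)|>\epsilon\big)\le n^{-3}.\]
Otherwise a subsequence on which $p/n$ converges would contradict Theorem~\ref{thm:cusp} or Proposition~\ref{prop:clt}. A union bound and the Borel--Cantelli lemma give (a).

\smallskip\noindent(b) Use \eqref{eq:cusp} with $\Delta\sim(1+\lambda\ts^2)(\ks-\kappa)$ and $g(s(\kappa))=\ks+O(\ks-\kappa)$.

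\smallskip\noindent(c) Put $c=\kappa/s(\kappa)^2$ and $y=\delta/\vs$. The SVM equations say that $t\mapsto\E(y\vs-X_t)_+^2=\vs^2\Fc(a,y)$ is stationary with value $\kappa$. Equivalently,
\[
\Fc(a,y)+ca^2=\kappa,\qquad \Fc_a(a,y)+2ca=0 .
\]
By Lemma~\ref{lem:svm}, $(a,y)\to(a_\star,0)$ as $\kappa\downarrow\ks$. At that point $\Fc_y=2\E(V_{r,a})_->0$ and $\Fc_{ay}=-\chi\Fc_y$. By \eqref{eq:gs} the implicit function theorem applies. Differentiating in $\kappa$ gives
\[
\Fc_y\,y'+a_\star^2c'=1,\qquad (\Fc_{aa}+2c)\,a'=\chi\Fc_y\,y'-2a_\star c' .
\]
Since $c'=(1-\lambda)/s^2$, we get $(\Fc_{aa}+2c)\,a'=a_\star(2+\chi a_\star)(\lambda-\lambda_\star)/s^2$. We show in (d) that $\chi>0$. The risk is $\Pro(V_{r,a}<0)$, and its derivative in $a$ is negative because $R'<0$. This proves the sign claim. The claims about local maxima follow from it and (b).

\smallskip\noindent(d) In the logistic model, $|V_{r,a}|$ has the law of $|Z|$ and $\E V_{r,a}=2a\,\E f'(rZ)$. So $\E(V_{r,a})_-=(2\pi)^{-1/2}-a\,\E f'(rZ)$. In the GM model, $\E(V_{r,a})_-=\varphi(a)-a\Phi(-a)$, which gives $\chi=1/(h-a_\star)$. In both cases $\chi>0$, and hence $\lambda_\star<1$.

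In the GM model $\Fc_a=-2\E(V_{r,a})_-$ at $y=0$, and $g=R(\ts)=\Phi(-a_\star)$. The equation $\Fc_a+2ca=0$ then gives $s^2=a_\star/(h-a_\star)$, and the formula for $\lambda_\star$ follows. Its positivity is Sampford's inequality $(h-a)(2h-a)>1$ for $h=\varphi(a)/\Phi(-a)$ \cite{Sam}.\qed

\section{Useful technical lemmata}

\begin{lem}\label{lem:basic}
We have $\ts>0$, $R'<0$, $R(\ts)=g$, $m_2>0$ and $\Var\big((X_\star)_-^2\big)=\omega^2+2g$.
\end{lem}
\begin{proof}
By \eqref{eq:dens}, the density of $V$ is larger at $v$ than at $-v$ for $v>0$. So $\E V>0$ and $R'(t)=-\E[V\varphi(tV)]<0$. The function $\E(X_t)_-^2$ is strictly convex and coercive. Its derivative at zero is $-2\,\E V\,\E H_-<0$. Hence $\ts>0$, and $\E[VY]=0$ for $Y=(X_\star)_-$.

Put $S=HY+1\{X_\star<0\}$. Integration by parts in $H$ gives $\E S=0$, $\E S^2=g+R(\ts)$ and $\E[SY^2]=-2g$. Also
\[Y^2+S=1\{X_\star<0\}-\ts VY.\]
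Taking means gives $g=R(\ts)$. Taking variances gives $\Var(Y^2)-2g=\omega^2$.

The conditional laws of $V$ given $X_\star=x$ form an exponential family with parameter $\ts x$. So $\E[V\mid X_\star=x]$ is strictly increasing in $x$. Given $X_\star<0$, the variable $V$ is therefore negatively correlated with $Y$. Since $\E[VY]=0$, this gives $m_2>0$.
\end{proof}

\begin{lem}\label{lem:tail}
Let $t$ stay in a compact subset of $(0,\infty)$, let $\tau\to\infty$, and put $T=T(t,\tau)$. Let $k_0=2e^{r^2/2}$ in the logistic model and $k_0=1$ in the GM model. Then
\begin{gather*}
T\sim2k_0\,\vs^5\tau^{-3}\varphi\Big(\frac{\tau+ts}{\vs}\Big),\qquad \Pro(X_t<-\tau)=O(\tau^2T),\\
\tau\,\E(X_t+\tau)_-\sim\Lambda(T),\qquad \E[V(X_t+\tau)_-]\sim-\frac t{\vs^2}\Lambda(T).
\end{gather*}
\end{lem}
\begin{proof}
The density of $V$ is $k(v)\varphi(v-s)$. In the GM model $k=1$. In the logistic model, with $Z'=\sqrt{r^2-s^2}\,Z$,
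\[k(v)=2e^{s^2/2}\,\E\frac{e^{Z'}}{1+e^{sv+Z'}}.\]
In both cases $0<k\le k_0$, and $k(v)\to k_0$ as $v\to-\infty$, locally uniformly in $(r,s)$. Completing the square, the density of $X_t$ at $-y$ is
\[
\pi_t(y)=\vs^{-1}\varphi\big((y+ts)/\vs\big)\,\E k(U_y),\qquad U_y\sim\Nn\big((s-ty)/\vs^2,\ \vs^{-2}\big).
\]
As $y\to\infty$ we have $\E k(U_y)\to k_0$, and
\[\E[V\mid X_t=-y]=\frac{\E[U_yk(U_y)]}{\E k(U_y)}\sim-\frac{ty}{\vs^2}.\]
Substituting $y=\tau+u/\tau$ and using dominated convergence gives
\[\int_\tau^\infty(y-\tau)^j\pi_t(y)\,dy\sim j!\,(\vs^2/\tau)^{j+1}\pi_t(\tau).\]
All four claims follow, since $\log(1/T)\sim\tau^2/(2\vs^2)$.
\end{proof}

\begin{lem}\label{lem:dev}
Let $\gamma_n=\sqrt{\log n/n}$ and $A>0$. For large $n$ there is an event $\Gc_n$, determined by $(\Vb,\Hb)$, with $\Q(\Gc_n^c)\le n^{-A}$, on which the following hold uniformly.
\begin{enumerate}
\item[(i)] If $B$ is an intersection of at most three half-planes, then $|\Ps_nB-\Ps B|\le C(\gamma_n\sqrt{\Ps B}+\gamma_n^2)$.
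\item[(ii)] Let $t$ and $y$ be bounded, and let $\tau\in(0,\infty]$. Let each of $W_1,W_2$ be one of $1$, $V$, $H$ and $\min\{(X_t-y)_-,\tau\}$. If $h$ has total variation ${\rm TV}(h)$, then
\[|(\Ps_n-\Ps)[W_1W_2\,h(X_t)]|\le C\gamma_n\big(\|h\|_\infty+{\rm TV}(h)\big).\]
\item[(iii)] Let $t$ lie in a compact subset of $(0,\infty)$, and let $\tau$ be large. For $W_0\in\{\tau,\,V,\,(X_t+\tau)_-\}$,
\[|(\Ps_n-\Ps)[W_0\,(X_t+\tau)_-]|\le T(t,\tau)/\log n+n^{-0.9}.\]
\item[(iv)] We have $t_n-\ts=O(\gamma_n)$ and $g_n=\Ps_n(X_\star)_-^2+O(\gamma_n^2)=g+O(\gamma_n)$, and \eqref{eq:local} holds.
\end{enumerate}
\end{lem}
\begin{proof}
We use the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}. For a class of sets of fixed VC dimension, it gives $|\Ps_nB-\Ps B|\le C\gamma_n\max\{\Ps B,\Ps_nB\}^{1/2}$ for all $B$ in the class, with probability at least $1-n^{-A}/2$. This implies (i). Let $\Gc_n$ be the event that (i) holds and $\max_i(|V_i|+|H_i|)\le C\sqrt{\log n}$.

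For (ii), it suffices to treat the case where $h$ is $1$ or the indicator of a half-line. Write the positive and negative parts of $W_1$ and $W_2$ as integrals of indicators of half-planes, and apply (i). Levels above a large multiple of $\sqrt{\log n}$ carry no sample points and contribute $O(1/n)$ to the expectation. By the Gaussian tails, $\Ps(|W_1|>w_1,|W_2|>w_2)^{1/2}$ has a bounded integral over $w_1,w_2>0$. The total error is $O(\gamma_n+\gamma_n^2\log n)$.

For (iii), suppose first that $\tau$ exceeds a large multiple of $\sqrt{\log n}$. Then the empirical term is zero and the expectation is $O(1/n)$. Otherwise repeat the argument for (ii). All sets now lie in $\{X_t<-\tau\}$, which has probability $O(\tau^2T)$. So the error is at most $(\log n)^C(\sqrt{T/n}+1/n)$. The arithmetic--geometric mean inequality gives (iii).

For (iv), the convex function $t\mapsto\Ps_n(X_t)_-^2$ has derivative $-2\Ps_n[V(X_t)_-]$. By (ii), this is $O(\gamma_n)$ at $\ts$. The derivative is Lipschitz, and its own derivative is almost everywhere
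\[2\Ps_n[V^21\{X_t<0\}]=2\E[V^2;X_t<0]+O(\gamma_n).\]
This tends to $2m_3>0$ as $t\to\ts$. Integrating gives all the claims.
\end{proof}

\end{document}
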